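# Fundamental Limits of Matrix Sensing with Arbitrary Data: Tangent Kernels, Polynomial Networks, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal error of extensive-rank matrix sensing is known when the data behave like Gaussian matrices and all dimensions grow proportionally. We study what remains true without these assumptions, for any teacher whose outputs are polynomials of degree $p$ in its Gaussian weights.

For every dataset, every dimension and every level of Gaussian label noise, we prove that the Bayes-optimal error equals that of kernel regression with the teacher's own tangent kernel, up to a factor polynomial in $p$. The mutual information equals the corresponding log-determinant, up to an error of the order of the effective dimension. The proof combines $(i)$ volume bounds for real algebraic sets, $(ii)$ Brownian motion on the complexified graph of the teacher, and $(iii)$ a reduction of dimension based on hypercontractivity.

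The results cover deep networks with polynomial activations. Up to logarithmic factors, they extend to two-layer networks with activations such as erf or tanh. As applications, we obtain fixed-point equations for matrix sensing with an arbitrary design, and the Bayes-optimal scaling laws of quadratic networks on anisotropic data.

## 1 Introduction

### 1.1 Setting of the problem

A teacher draws weights $w\sim\mathcal N(0,I_D)$, and the statistician observes

$$Y_\mu=G_\mu(w)+\sqrt\Delta\,Z_\mu,\qquad \mu=1,\dots,n,\tag{1}$$

with independent noise $Z\sim\mathcal N(0,I_n)$. The level $\Delta>0$ and the map $G:\mathbb R^D\to\mathbb R^n$ are known. This map encodes both the architecture and the inputs. Our leading example is matrix sensing:

$$G_\mu(W)=\operatorname{Tr}[\Phi_\mu S],\qquad S=\sum_{j=1}^m a_jw_jw_j^\top .\tag{2}$$

Here $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, and the symmetric matrices $\Phi_\mu$ and readouts $a_j$ are arbitrary. Other examples are bilinear sequence regression, multi-head linear attention, tensor decomposition, and networks of any depth with polynomial activations.

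We are interested in the mutual information and the minimal mean-square error,

$$\mathcal I:=I(w;Y),\qquad \mathrm{MMSE}:=\mathbb E\,\|G(w)-\mathbb E[G(w)\mid Y]\|^2 .$$

**The tangent model --** Let $J(w)\in\mathbb R^{n\times D}$ be the Jacobian of $G$, and let $\Theta=J(w)J(w)^\top$ be the tangent kernel [5] at the teacher's weights. Define

$$\mathcal L:=\frac12\,\mathbb E\log\det\Big(I_n+\frac{\Theta}{\Delta}\Big),\qquad \mathfrak d:=\mathbb E\operatorname{Tr}\big[\Theta(\Theta+\Delta I_n)^{-1}\big].\tag{3}$$

We call $\mathfrak d$ the *effective dimension*. Consider the linear model $Y'=J(w)u+\sqrt\Delta Z$, in which $w$ is revealed and $u\sim\mathcal N(0,I_D)$ is unknown. Its mutual information is $\mathcal L$ and its MMSE is $\Delta\mathfrak d$. Both are averages under the prior, so evaluating them involves no posterior distribution.

### 1.2 Motivations and related work

Xu, Maillard, Zdeborová and Krzakala [1] proved exact asymptotic formulas for matrix sensing with rotationally invariant priors, confirming predictions of [2,3]. They assume isotropic data obeying a uniform central limit theorem, and $n\asymp d^2$. These assumptions reduce the problem to the denoising of one rotationally invariant matrix.

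The motivating question is broader: how well can a wide network be learned from a given amount of data [4]? Statistical physics gives predictions for generic activations [6,7], and scaling laws for quadratic networks are studied in [8,9]. Each of these analyses is tied to a particular architecture and data model.

General results are of a different kind. A log-determinant formula holds for regular models as $n\to\infty$ with $D$ fixed [10]. Fisher information averaged over the prior gives non-asymptotic upper bounds on $\mathcal I$ [11]. Two-sided bounds exist in terms of metric entropy [12], which must then be computed. For polynomial maps, Yomdin's theory bounds covering numbers by minors of the Jacobian [13], with constants that depend on the dimension. To the best of our knowledge, no two-sided comparison with constants independent of $D$, $n$ and the data was known, even for eq. (2).

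Several of our tools come from elsewhere:

- The heat-kernel comparison in Appendix C is due to Cheng, Li and Yau [14]. Martingales on complex varieties were used for Gaussian inequalities by Klartag [15].
- The use of hypercontractivity to show that a random subspace carries little information is close to the work of Klartag and Regev [16].
- Theorem 5 uses the matrix Dyson equation [17]. Its variational form is a metric analogue of the comparison between commutative and non-commutative rank [18].

### 1.3 Main contributions

We prove that $\mathcal I=\mathcal L+O(\mathfrak d)$ and that the MMSE is of order $\Delta\mathfrak d$, with constants depending only on the degree. We then transfer the comparison to learning curves and to smooth non-polynomial models, and evaluate it for matrix sensing and quadratic networks.

Unlike [1], these results do not give the leading constant of the MMSE, and the tangent kernel cannot give it (Remark 1). They concern additive Gaussian noise, and we make no claim about efficient algorithms.

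### 1.4 Notations

The letter $C$ denotes absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\gamma_D$ for the standard Gaussian measure, and $\Pi_E$ for the orthogonal projection onto $E$. A *standard complex* Gaussian vector or Brownian motion has independent standard real and imaginary parts.

For a real or complex matrix $A$ with singular values $\sigma_i(A)$, set

$$\ell(A):=\frac12\sum_i\log\big(1+\sigma_i(A)^2\big),\qquad s(A):=\sum_i\frac{\sigma_i(A)^2}{1+\sigma_i(A)^2}.$$

Thus $\mathcal L=\mathbb E\,\ell(J/\sqrt\Delta)$ and $\mathfrak d=\mathbb E\,s(J/\sqrt\Delta)$.

## 2 Main results and applications

### 2.1 Assumptions

**Assumption 1 (Polynomial teacher).** Each $G_\mu$ is a polynomial in $w$ of degree at most $p$, where $p\ge2$.

There is no assumption on $D$, $n$, $\Delta$ or the coefficients. Means and covariances of the weights can be absorbed into $G$, and weights may be shared between layers. Random inputs are handled by conditioning on them.

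### 2.2 The mutual information and the MMSE

**Theorem 1 (Mutual information).** Under Assumption 1,

$$|\mathcal I-\mathcal L|\le p^C\,\mathfrak d .$$

**Theorem 2 (MMSE).** Under Assumption 1,

$$p^{-C}\,\Delta\mathfrak d\;\le\;\mathrm{MMSE}\;\le\;p^C\,\Delta\mathfrak d .$$

The posterior need not be close to a Gaussian. The theorems hold with continuous symmetries, with exponentially many modes, and on both sides of first-order transitions. In particular, halving $\Delta$ never reduces the MMSE by more than a factor $p^C$.

**Remark 1 (Dependence on the degree).** Suppose $G=\varepsilon H$, where $H\neq0$ contains only Hermite polynomials of degree $j\ge1$. Then $\mathrm{MMSE}/(\Delta\mathfrak d)\to1/j$ as $\varepsilon\to0$. A polynomial dependence on $p$ is therefore necessary.

**Remark 2 (The value of feature learning).** The best affine function of $Y$ has error $\Delta\operatorname{Tr}[K(K+\Delta I_n)^{-1}]$, where $K=\operatorname{Cov}G(w)$. The Hermite expansion gives $\mathbb E\Theta/p\preceq K\preceq\mathbb E\Theta$.

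Kernel methods are thus governed by the effective dimension of the *averaged* tangent kernel, and the Bayes-optimal estimator by the *average* of the effective dimension. Up to $p^C$, the gain from any form of feature learning is the ratio between the two sides of Jensen's inequality.

### 2.3 Learning curves

Let $G_\mu(w)=f(w,x_\mu)$, where $f(\cdot,x)$ has degree at most $p$. The inputs are i.i.d. from any law with $\mathbb E\|\nabla_wf\|^2<\infty$. The excess log-loss of the Bayes predictor on a fresh sample is

$$R_n:=I(w;Y_{n+1}\mid Y_1,\dots,Y_n,x_1,\dots,x_{n+1}).$$

Its counterpart in the tangent model is $R_n^{\rm tan}=\frac12\mathbb E\log(1+v_n/\Delta)$. Here $v_n$ is the posterior variance at $x_{n+1}$ of Gaussian-process regression with the teacher's tangent kernel.

**Theorem 3 (Learning curves).** For all $1\le k\le n$,

$$R_n\le R^{\rm tan}_{n-k}+p^C\,\frac nk\min\{1,R^{\rm tan}_{n-k}\},\qquad R^{\rm tan}_{n+k}\le R_n+p^C\,\frac nk\min\{1,R_n\}.$$

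With $k=\lceil n/2\rceil$, the two curves agree up to constants in both axes. With $k=\lceil\varepsilon n\rceil$, the additive error is at most $p^C/\varepsilon$, uniformly in the dimension and in $\Delta$. Hence the sample size beyond which the excess loss stays bounded as $\Delta\to0$ is the same in both models, up to a factor $1\pm\varepsilon$.

### 2.4 Generalization to non-polynomial models

**Theorem 4 (Smooth teachers).** Suppose that $G$ and its weak Jacobian $J$ are in $L^2(\gamma_D)$. Let $G^\circ$ satisfy Assumption 1, with Jacobian $J^\circ$, and put $\tau=\mathbb E\|J-J^\circ\|^2/\Delta$. Then

$$\frac{\mathrm{MMSE}}\Delta\le p^C(\mathfrak d+\tau),\qquad \mathfrak d\le p^C\Big(\frac{\mathrm{MMSE}}\Delta+\tau\Big).$$

For example, take $f=m^{-1/2}\sum_{j\le m}v_j\varphi(\langle w_j,x\rangle)$, with both layers Gaussian and arbitrary inputs of norm one. Let $c_j$ be the normalized Hermite coefficients of $\varphi$. Truncating $\varphi$ gives $\tau=(n/\Delta)\sum_{j\ge p}(j+1)c_j^2$.

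Suppose the $c_j$ decay at a stretched-exponential rate, as they do for erf, GELU and tanh. For large $n/\Delta$, a degree polylogarithmic in $n/\Delta$ then gives $\tau\le\Delta/n$. So Theorem 2 holds at every width, up to polylogarithmic factors and this additive term.

### 2.5 Applications

**Matrix sensing with an arbitrary design --** For eq. (2), the average over the teacher can be removed. Consider the following equations for positive semidefinite $d\times d$ matrices $V$ and $\hat Q$:

$$V=\sum_{j=1}^ma_j^2\big(I_d+a_j^2\hat Q\big)^{-1},\qquad \hat Q=\sum_{\mu,\nu=1}^n\Big[\Big(\frac\Delta4I_n+\Gamma_V\Big)^{-1}\Big]_{\mu\nu}\Phi_\mu\Phi_\nu ,\tag{4}$$

where $(\Gamma_V)_{\mu\nu}=\operatorname{Tr}[\Phi_\mu V\Phi_\nu]$.

**Theorem 5 (State equations for any design).** In the model of eq. (2), the system (4) has a solution, and every solution satisfies

$$\frac{\mathrm{MMSE}}\Delta\asymp\operatorname{Tr}[V\hat Q]\asymp\min_{E,U}\Big\{\dim E+\dim U+\frac1\Delta\mathbb E\|\Pi_{E^\perp}J\,\Pi_{U^\perp}\|^2\Big\}.$$

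The minimum is over subspaces $E\subset\mathbb R^n$ and $U\subset\mathbb R^D$. It also gives the order of $\mathrm{MMSE}/\Delta$ for every homogeneous quadratic $G$, including bilinear sequence regression.

The three terms correspond to fitting some output directions without using the structure, fitting some of the weights, and ignoring the rest.

**Quadratic networks on anisotropic data --** Let $\Phi_\mu=x_\mu x_\mu^\top-\Sigma$ with $x_\mu$ i.i.d. $\mathcal N(0,\Sigma)$. Order the eigenvalues $\lambda_i$ of $\Sigma$ and the $a_j^2$ decreasingly.

**Theorem 6 (Bayes-optimal scaling laws).** Averaging over the inputs,

$$\frac{\mathrm{MMSE}}\Delta\asymp\min\Big\{n,\ \sum_{i=1}^d\ \min_{r\in\{0,1,\dots\}}\Big[r+\frac n\Delta\,\lambda_i\Big(\sum_{i'>r}\lambda_{i'}\Big)\Big(\sum_{j>r}a_j^2\Big)\Big]\Big\}.\tag{5}$$

In particular, let $\Delta=1$, $\lambda_i=i^{-\beta}$ and $a_j^2=j^{-\beta'}$, with $\beta,\beta'>1$, $n\ge2$ and $d\ge n^{1/\beta}$. At every width, with constants depending only on $\beta$ and $\beta'$,

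$$R_n\asymp\frac{\mathrm{MMSE}}n\asymp n^{1/\beta-1},$$

while the best affine function of $Y$ has error of order $n^{1/\beta-1}\log n$ per sample.

On such data, feature learning gains one logarithmic factor, and the exponent does not depend on the readouts.

## 3 Sketch of proofs of the main results

We set $\Delta=1$ by rescaling $G$. Complete proofs are in the appendices. Theorems 1 and 2 rest on three ingredients.

### 3.1 Volume bounds -- ingredient $(i)$

The quantity $e^{\ell(J(w))}$ is the volume element of the graph of $G$. By Crofton's formula and Bézout's theorem, this graph has little volume in any ball. A posterior that locates $G(w)$ must then have small entropy in $w$, which bounds $\mathcal I$ from below. Restricting to random spheres of dimension about $\mathfrak d$ makes the bound independent of $D$ (Appendix B).

### 3.2 A complex test channel -- ingredient $(ii)$

An upper bound requires many weights with nearly the same outputs. Real algebraic sets can be very thin, but complex ones cannot. We therefore run Brownian motion on the complexified graph, starting from the teacher. The squared displacement of the outputs is only of order $\mathfrak d$.

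The heat-kernel bound shows that the endpoint costs about $2\mathcal L$ in relative entropy. Its outputs are nearly real, and ingredient $(i)$, applied to $\operatorname{Im}G$, recovers one of the two terms $\mathcal L$. What remains is a small multiple of the number of weights (Appendix C).

### 3.3 Reduction of dimension -- ingredient $(iii)$

Suppose that $a=\mathcal I-\mathcal L$ is much larger than $\mathfrak d$. By $(i)$, a random subspace of dimension $O(\mathfrak d)$ containing $w$ has information at most about $a$ with $Y$. Hide it in a random subspace of dimension $Ca$. Hypercontractivity shows that this halves the information (Appendix D).

The model restricted to the larger subspace then has only $Ca$ weights, but its mutual information still exceeds $\mathcal L$ by about $a/2$. This contradicts $(ii)$. We run the argument on many independent copies of the model, so that all fluctuations are negligible (Appendix E).

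## References

[1] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. 2025.

[2] A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. NeurIPS, 2024.

[3] V. Erba, E. Troiani, L. Biggio, A. Maillard, L. Zdeborová. Bilinear sequence regression: a model for learning from long sequences of high-dimensional tokens. 2024.

[4] H. Cui, F. Krzakala, L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. ICML, 2023.

[5] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[6] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Optimal generalisation and learning transition in extensive-width shallow neural networks near interpolation. 2025.

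[7] M.-T. Nguyen, J. Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395.

[8] L. Defilippis et al. Scaling laws and spectra of shallow neural networks in the feature learning regime. 2025.

[9] J. Girardin, E. Troiani, Y. Xu, V. Erba, F. Krzakala, L. Zdeborová. How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.

[10] B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. IEEE Trans. Inf. Theory, 1990.

[11] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. ISIT, 2019.

[12] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist., 1997.

[13] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.

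[14] S.-Y. Cheng, P. Li, S.-T. Yau. Heat equations on minimal submanifolds and their applications. Amer. J. Math., 1984.

[15] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. J. Geom. Anal., 2018.

[16] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[17] J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. IMRN, 2007.

[18] M. Fortin, C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. Sém. Lothar. Combin., 2004.

[19] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.

[20] R. Howard. *The Kinematic Formula in Riemannian Homogeneous Spaces.* Mem. AMS, 1993.

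[21] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

## A Technical lemmas

We repeatedly use the I-MMSE theorem [19]: for square-integrable $X$, the function $r\mapsto I(X;\sqrt rX+Z)$ is concave, and its derivative is half the mean-square error of the posterior mean of $X$.

**Lemma A.1 (Spectral functions).**

$(a)$ For $\lambda\ge1$, we have $s(A)\le s(\lambda A)\le\lambda^2s(A)$ and
$$s(A)\log\lambda\le\ell(\lambda A)-\ell(A)\le s(\lambda A)\log\lambda .$$

$(b)$ For every $A'$, $s(A)\le\operatorname{rank}(A-A')+\|A'\|^2$. Moreover, $s(A_1+\dots+A_q)\le2q\sum_is(A_i)$.

$(c)$ Both $\ell$ and $s$ are increasing concave functions of $AA^*$, and also of $A^*A$. They are $\sqrt k$-Lipschitz on matrices with $k$ columns. Appending a column $v$ increases $s$ by at most $1$, and $\ell$ by at most $\frac12\log(1+\|v\|^2)$.

*Proof.* For $(a)$, the derivative of $\ell(\lambda A)$ with respect to $\log\lambda$ is $s(\lambda A)$. For $(b)$, the Eckart–Young theorem gives
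$$\min_{A'}\big[\operatorname{rank}(A-A')+\|A'\|^2\big]=\sum_i\min\{1,\sigma_i(A)^2\}\in[s(A),2s(A)].$$
Adding the minimizers for $A_1,\dots,A_q$ gives the second claim. Part $(c)$ follows from concavity of trace functions, Mirsky's inequality, interlacing, and the rank-one determinant formula. ∎

**Lemma A.2 (Gaussian sketches).** Let $A$ be real, and let $\Xi$ be a standard Gaussian matrix with $k\ge4s(A)$ columns. Then
$$\mathbb E\exp\big(\ell(A)-\ell(A\Xi/\sqrt k)\big)\le e^{Ck}.$$

*Proof.* For real $B$ and standard Gaussian $v$, we have $e^{-\ell(B)}=\mathbb E_ve^{-\|Bv\|^2/2}$. Using this twice,
$$\mathbb E\,e^{-\ell(A\Xi/\sqrt k)}=\mathbb E\,e^{-\ell(\sqrt tA)},\qquad kt\sim\chi^2_k .$$
At most $2s(A)$ singular values exceed $1$, and the others contribute at most $s(A)$ to $\ell(A)$. Hence $\ell(A)-\ell(\sqrt tA)\le s(A)(1+\log^+(1/t))$. Finally,
$$\mathbb E\,t^{-k/4}=(k/2)^{k/4}\,\Gamma(k/4)/\Gamma(k/2)\le e^{Ck}.\qquad∎$$

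For a real matrix $B$, put $X=\|B\|^2$ and $X_4=\operatorname{Tr}(BB^\top)^2$. The Cauchy–Schwarz inequality gives

$$s(B)\ge\frac{X^2}{X+X_4},\qquad \mathbb E\,s(B)\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX_4}.\tag{6}$$

**Lemma A.3 (Balanced Gaussian matrices).** Let $B$ have centered, jointly Gaussian real entries, with $\mathbb EBB^\top\preceq I$ and $\mathbb EB^\top B\preceq I$. Put $\kappa=\mathbb E\|B\|^2$. Then $\mathbb E\,s(B)\ge\kappa/4$ and $\mathbb P(s(B)\ge\kappa/500)\ge1/20$.

*Proof.* Write $B=\sum_ig_iB_i$ with independent standard Gaussians $g_i$. Wick's formula gives
$$\mathbb EX_4=\operatorname{Tr}(\mathbb EBB^\top)^2+\operatorname{Tr}(\mathbb EB^\top B)^2+\sum_{i,j}\operatorname{Tr}(B_iB_j^\top)^2 .$$
The last sum is at most $\sum_{i,j}\|B_iB_j^\top\|^2=\operatorname{Tr}(\mathbb EB^\top B)^2$. So $\mathbb EX_4\le3\kappa$, and eq. (6) gives the first claim.

Since $\mathbb EX^2\le3\kappa^2$, the Paley–Zygmund inequality gives $\mathbb P(X\ge\kappa/2)\ge1/12$. Also $\mathbb P(X_4>100\kappa)\le3/100$. Eq. (6) then gives the second claim. ∎

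## B Volume bounds

**Lemma B.1 (On a sphere).** Let $F:\mathbb R^{k+1}\to\mathbb R^n$ have degree at most $p$. Let $\theta$ be uniform on the unit sphere $\mathbb S^k$, and let $\nabla_\theta F$ be the Jacobian restricted to $\theta^\perp$. For every $y\in\mathbb R^n$,

$$\mathbb E\Big[e^{\ell(\nabla_\theta F/\sqrt k)}\Big(2+\frac{\|F(\theta)-y\|^2}k\Big)^{-k}\Big]\le p^k .$$

*Proof.* Let $x(\theta)=(\theta,(F(\theta)-y)/\sqrt k)$. Let $\mathcal M$ be the image of $\mathbb S^k$ under $x$, followed by the inverse stereographic projection
$$x\mapsto\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}.$$
This projection is conformal with factor $2/(1+\|x\|^2)$. The expectation in the lemma therefore equals $2^{-k}\operatorname{vol}(\mathcal M)/\operatorname{vol}(\mathbb S^k)$.

The spherical Crofton formula [20] states that $k$ independent uniform linear hyperplanes meet $\mathcal M$ in $2\operatorname{vol}(\mathcal M)/\operatorname{vol}(\mathbb S^k)$ common points on average. The intersection is almost surely transverse, by Sard's theorem. Its points are non-degenerate solutions of $\|\theta\|^2=1$ and of $k$ equations of degree at most $2p$. By Bézout's theorem, there are at most $2(2p)^k$ of them. ∎

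**Lemma B.2 (In Gaussian space).** Let $F:\mathbb R^D\to\mathbb R^n$ have degree at most $p$. If $u$ is a random vector with all moments finite, then

$$\mathrm{KL}(u\,\|\,\gamma_D)\ge\mathbb E\,\ell(\nabla F(u))-\mathbb E\|F(u)\|^2-C\log p\,\big(1+\mathbb E\,s(\nabla F(u))\big).$$

*Proof.* Fix $j\ge1$ and let $k=4j$. Apply Lemma B.1 with $y=0$ to $\theta\mapsto F(\Xi\theta)$, and average over a standard Gaussian $\Xi\in\mathbb R^{D\times(k+1)}$. The vector $\Xi\theta$ and the restriction of $\Xi$ to $\theta^\perp$ are independent and standard Gaussian.

Lemma A.2, Jensen's inequality and the bound $(2+t/k)^{-k}\ge2^{-k}e^{-t}$ give
$$\int e^{\ell(\nabla F)-\|F\|^2}\,\mathbf 1\{s(\nabla F)\le j\}\,d\gamma_D\le p^{Cj}.$$
Sum over the sets $\{j-1\le s(\nabla F)<j\}$. After increasing $C$,
$$\int\exp\Big(\ell(\nabla F)-\|F\|^2-C\log p\,(1+s(\nabla F))\Big)\,d\gamma_D\le1 .$$
The Gibbs variational inequality concludes the proof. ∎

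## C The complex test channel

**Proposition C.1.** Let $F:\mathbb R^D\to\mathbb R^n$ have degree at most $p$, and extend it to $\mathbb C^D$. Let $u\in\mathbb R^D$ be a bounded random vector and $\xi$ an independent standard complex Gaussian vector. Put $A=\nabla F(u+\xi)$. Then

$$I(u;F(u)+Z)\le\mathbb E\,\ell(A)+\frac12\mathbb E\|u\|^2+C\log p\,\big(1+\min\{D,\ p^2\,\mathbb E\,s(A)\}\big).$$

*Proof.* Let $g=I+(\nabla F)^*\nabla F$, and let $b_t$ be a standard complex Brownian motion. Solve
$$d\zeta_t=g(\zeta_t)^{-1/2}\,db_t,\qquad \zeta_0=u .$$
The coefficient is smooth and bounded, so the solution exists for all times.

Put $X(\zeta)=(\zeta,F(\zeta))$ and $X_t=X(\zeta_t)$. Since $F$ is holomorphic, Itô's formula has no second-order term. Thus $dX_t=U_t\,db_t$ with $U_t^*U_t=I$, and

$$\mathbb E\|X_1-X_0\|^2=2D,\qquad \mathbb E\|F(\zeta_1)-F(u)\|^2=2\int_0^1\mathbb E\,s(\nabla F(\zeta_t))\,dt .\tag{7}$$

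**Comparison with a Gaussian --** For $t\le1$ and an independent copy $b'$ of $b$, set
$$\eta_t=\int_0^t\big(I-g(\zeta_r)^{-1}\big)^{1/2}\,db'_r+(b'_1-b'_t).$$
By Lévy's characterization, $\zeta_t+\omega\eta_t$ has the law of $u+\xi$ whenever $|\omega|=1$.

By the Cauchy–Binet formula, $e^{2\ell(\nabla F)}$ is a sum of squared moduli of polynomials. Hence $\omega\mapsto\ell(\nabla F(\zeta_t+\omega\eta_t))$ is subharmonic. Also, $\nabla F$ has degree less than $p$, so
$$\nabla F(\zeta_t)=\frac1p\sum_{\omega^p=1}\nabla F(\zeta_t+\omega\eta_t).$$
The sub-mean-value inequality and Lemma A.1$(b)$ give

$$\mathbb E\,\ell(\nabla F(\zeta_t))\le\mathbb E\,\ell(A),\qquad \mathbb E\,s(\nabla F(\zeta_t))\le\bar s:=\min\{D,\ 2p^2\,\mathbb E\,s(A)\}.\tag{8}$$

**The heat-kernel bound --** We reproduce the comparison of [14]. Let $\phi_r(x)=(2\pi r)^{-D}e^{-\|x\|^2/2r}$ on $\mathbb C^{D+n}$. For any orthogonal projection $\Pi$ of real rank $2D$,
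$$\frac12\operatorname{Tr}[\Pi\,\nabla^2\phi_r]=\Big(\frac{\|\Pi x\|^2}{2r^2}-\frac Dr\Big)\phi_r\le\partial_r\phi_r .$$
So $\phi_{1+\varepsilon-t}(X_t-X(\zeta))$ is a supermartingale for each $\zeta$, and
$$\mathbb E[\phi_\varepsilon(X_1-X(\zeta))\mid u]\le\phi_{1+\varepsilon}(X_0-X(\zeta)).$$

Integrate against $h(\zeta)\det g(\zeta)\,d\zeta$, where $h\ge0$ is continuous and compactly supported. On the left, substitute $\zeta=\zeta_1+\sqrt\varepsilon v$ and let $\varepsilon\to0$. By Fatou's lemma, the lower limit is at least $\mathbb E[h(\zeta_1)\mid u]$. Thus, given $u$, the density of $\zeta_1$ is at most
$$e^{2\ell(\nabla F(\zeta))}\,\phi_1(X_0-X(\zeta)).$$
Using eq. (7) and $\mathbb E\|\zeta_1\|^2\le\mathbb E\|u\|^2+2D$, we obtain

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\zeta_1\mid u)\,\|\,\gamma_{2D}\big)\le2\,\mathbb E\,\ell(\nabla F(\zeta_1))+\frac12\mathbb E\|u\|^2 .\tag{9}$$

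**The outputs are nearly real --** View $\tilde F=\sqrt2\operatorname{Im}F$ as a real polynomial map on $\mathbb R^{2D}$. The Cauchy–Riemann equations give
$$\nabla\tilde F\,\nabla\tilde F^\top=\nabla F\,\nabla F^*+\overline{\nabla F\,\nabla F^*}.$$
Hence $\ell(\nabla\tilde F)\ge\ell(\nabla F)$ and $s(\nabla\tilde F)\le8s(\nabla F)$. Since $F(u)$ is real, eqs. (7) and (8) give $\mathbb E\|\tilde F(\zeta_1)\|^2\le4\bar s$. By Lemma B.2,

$$\mathrm{KL}(\zeta_1\,\|\,\gamma_{2D})\ge\mathbb E\,\ell(\nabla F(\zeta_1))-C\log p\,(1+\bar s).\tag{10}$$

The difference of the left sides of eqs. (9) and (10) is $I(u;\zeta_1)$. Moreover,
$$I(u;F(u)+Z)\le I(u;\zeta_1)+\frac12\mathbb E\|F(u)-\operatorname{Re}F(\zeta_1)\|^2\le I(u;\zeta_1)+\bar s .$$
Eq. (8) concludes the proof. ∎

## D Hiding a subspace

**Lemma D.1.** Let $\Xi\in\mathbb R^{D\times q}$ be standard Gaussian. Let $O\in\mathbb R^{q\times q_0}$ be an independent uniform matrix with orthonormal columns. Suppose that $Y$ is generated from $\Xi_0=\Xi O$, and let $\iota=\log[P(Y\mid\Xi_0)/P(Y)]$. If $b\ge0$ and $q\ge2^{12}(q_0+b)$, then

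$$I(Y;\Xi)\le\frac b2+2\,\mathbb E(\iota-b)^++2 .$$

*Proof.* Let $O'$ be an independent copy of $O$. For fixed unit vectors $v,v'$, we have $\mathbb P(\langle Ov,O'v'\rangle\ge1/16)\le e^{-q/512}$. Using $1/4$-nets,
$$\mathbb P\big(\|O^\top O'\|_{\rm op}>1/8\big)\le81^{q_0}e^{-q/512}\le e^{-2b}.$$

For a probability density $f$ of $\Xi_0$ with respect to the Gaussian measure, put $\bar f(\Xi)=\mathbb E_Of(\Xi O)$ and $\operatorname{Ent}f=\mathbb Ef\log f$. Gaussian hypercontractivity [21] states that $\mathbb Ef(X)f(X')\le\|f\|_{1+\rho}^2$ when $X,X'$ are jointly Gaussian, standard, and have cross-covariance of operator norm at most $\rho$.

Apply it with $\rho=1/8$. If $f\le\Lambda$, then

$$\operatorname{Ent}\bar f\le\log\mathbb E\bar f^{\,2}=\log\mathbb E[f(\Xi O)f(\Xi O')]\le\log\big(\Lambda^{1/4}+e^{-2b}\Lambda\big).\tag{11}$$

Now let $f$ be the density of $\Xi_0$ given $Y=y$. Then $\bar f$ is the density of $\Xi$ given $Y=y$. Write $f=\pi f_1+(1-\pi)f_2$, where $f_1$ and $f_2$ are its normalized restrictions to $\{f\le e^{2b}\}$ and to the complement.

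Eq. (11) with $\Lambda=e^{2b}/\pi$ gives
$$\pi\operatorname{Ent}\bar f_1\le b/2+\log2+1/e .$$
By data processing,
$$(1-\pi)\operatorname{Ent}\bar f_2\le(1-\pi)\operatorname{Ent}f_2\le2\,\mathbb E[f(\log f-b)^+]+1/e .$$
Add these bounds, use the convexity of $\operatorname{Ent}$, and average over $y$. ∎

## E Proof of Theorems 1 and 2

Assume $\Delta=1$. We may assume $\mathfrak d>0$, since otherwise $G$ is constant. Write $\mathfrak m=\mathrm{MMSE}$, and set
$$\mathcal E=\mathfrak d\log(2+\mathfrak m/\mathfrak d),\qquad T=2^{13},\qquad N=2Tp^2 .$$

For $\delta\in(0,1]$, split $w=\sqrt{1-\delta}\,x+\sqrt\delta\,g$ into independent standard Gaussian parts. Define
$$\mathcal I_\delta=I(w;Y\mid x),\qquad\mathcal L_\delta=\mathbb E\,\ell(\sqrt\delta J),\qquad\mathfrak d_\delta=\mathbb E\,s(\sqrt\delta J).$$
We work with $\delta\in\{1/N,2/N\}$, so that $\delta T\le p^{-2}$. This is what keeps the constants polynomial in $p$.

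### E.1 Revealing a subspace

Take $M$ independent copies of the model. The letters $G,J,w,x,Y$ now refer to all copies together, so $J$ is block diagonal. The scalars defined above still refer to one copy. Terms $o(M)$ are taken as $M\to\infty$ with the original model fixed.

Let $k/M$ converge to a positive limit. Generate $g=\Xi\theta$, where $\Xi\in\mathbb R^{MD\times(k+1)}$ is standard Gaussian and $\theta$ is uniform on $\mathbb S^k$. The restriction $\Xi'$ of $\Xi$ to $\theta^\perp$ is standard Gaussian and independent of $w$. Put
$$B=\sqrt{\delta/k}\;J(w)\,\Xi',\qquad\jmath=\log\frac{P(Y\mid w)}{P(Y\mid x,\Xi)},\qquad H=\mathbb E\jmath=I(\theta;Y\mid x,\Xi).$$

**Lemma E.1.** We have

$$\mathbb E(\ell(B)-\jmath)^+\le1+k\log p+k\log(2+M\mathfrak m/k),\tag{12}$$

$$H\le\mathbb E\,\ell(B)+\frac k{2T}+C\log p\,\min\{k,\ p^4\,\mathbb E\,s(B)\}+o(M).\tag{13}$$

*Proof.* **Eq. (12) --** Fix $(x,\Xi,Y)$. By Lemma B.1,
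$$q(\theta)=p^{-k}e^{\ell(B)}\Big(2+\frac{\|G(w)-\mathbb E[G\mid Y]\|^2}k\Big)^{-k}$$
has mean at most one on the sphere. The posterior density at the true $\theta$ is $e^\jmath$. Therefore $\mathbb E(\log q-\jmath)^+\le\mathbb E[qe^{-\jmath}]\le1$, and Jensen's inequality gives eq. (12).

**Eq. (13) --** Given $(x,\Xi)$, apply Proposition C.1 to
$$u=\sqrt{k/T}\,\theta,\qquad F(u)=G\big(\sqrt{1-\delta}\,x+\sqrt{\delta T/k}\;\Xi u\big).$$
Then $\|u\|^2=k/T$, and
$$A=\sqrt{\delta T/k}\;J\big(w+\sqrt{\delta T/k}\;\Xi\xi\big)\,\Xi .$$
It suffices to show that

$$\mathbb E\,s(A)\le Cp^2\,\mathbb E\,s(B)+o(M),\qquad \mathbb E\,\ell(A)\le\mathbb E\,\ell(B)+C\min\{k,\ p^2\,\mathbb E\,s(B)\}+o(M).\tag{14}$$

Orthonormalize $(\theta,\operatorname{Re}\xi,\operatorname{Im}\xi)$ and complete it to a basis. In this basis $\Xi=[g,g_1,g_2,\Xi'']$ is standard Gaussian and independent of $(\theta,\xi)$. Moreover,
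$$\Xi\xi/\sqrt k=g_1+ig_2+\varepsilon_0g+\varepsilon_1g_1+\varepsilon_2g_2,$$
where the scalars $\varepsilon_j$ depend on $(\theta,\xi)$ and tend to zero in every $L^r$ with $r<\infty$.

We make two simplifications, both justified by Lemma A.1$(c)$.

- Removing the first three columns of $A$ changes $\mathbb E\,\ell$ and $\mathbb E\,s$ by $O(\log M)$.
- Setting $\varepsilon_j=0$ changes $J$ by $o(M)$ in expected squared norm, because $J$ consists of $M$ blocks given by one fixed polynomial map. Since $\Xi''$ is independent of this change, $\mathbb E\,\ell$ and $\mathbb E\,s$ change by $\sqrt{k\,o(M)}=o(M)$.

Appending independent columns only increases $\ell$ and $s$. So we may replace $A$ by
$$A'=\sqrt{\delta T/k}\;J(v)\,\Xi',\qquad v=w+\sqrt{\delta T}\,(g_1+ig_2),$$
where $\Xi'$ is now a standard Gaussian matrix with $k$ columns, independent of $v$.

For independent standard Gaussian vectors $w_1,w_2$, define
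$$w(z)=\frac{z+z^{-1}}2\,w_1+\frac{z-z^{-1}}{2i}\,w_2,\qquad \Psi(z)=z^p\sqrt{\delta/k}\;J(w(z))\,\Xi' .$$
Then $\Psi$ is a matrix polynomial of degree less than $2p$. For $|z|=1$, the vector $w(z)$ is real and standard Gaussian, so the singular values of $\Psi(z)$ have the law of those of $B$.

Let $z_0=\sqrt{1+\delta T}-\sqrt{\delta T}$, which lies in $[e^{-1/p},1)$. Then $w(z_0)$ has the law of $v$. Hence $A'$ has the law of $\lambda\Psi(z_0)$, where $1\le\lambda=\sqrt T\,z_0^{-p}\le e\sqrt T$.

Subharmonicity of $\ell(\Psi(z))$ in the unit disc gives $\mathbb E\,\ell(\Psi(z_0))\le\mathbb E\,\ell(B)$. Interpolation gives
$$\Psi(z_0)=\sum_{\omega^{2p}=1}c_\omega\Psi(\omega),\qquad c_\omega=\frac1{2p}\sum_{j=0}^{2p-1}(z_0/\omega)^j .$$
Since $|c_\omega|\le1$, Lemma A.1$(b)$ gives $\mathbb E\,s(\Psi(z_0))\le8p^2\,\mathbb E\,s(B)$. Lemma A.1$(a)$ and the bound $s(A')\le k$ now yield eq. (14). ∎

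### E.2 The mutual information

We first show that

$$|\mathcal I_\delta-\mathcal L_\delta|\le Cp^5\mathcal E .\tag{15}$$

**Lower bound --** Use the dimension $k_0=\lceil8M\mathfrak d\rceil$, and denote the corresponding objects by $\Xi_0,\theta_0,B_0,\jmath_0$. By the law of large numbers, $s(J)\le k_0/4$ with probability tending to one, and $\ell(\sqrt\delta J)/M\to\mathcal L_\delta$ in $L^1$. Lemma A.2 therefore gives
$$\mathbb E(M\mathcal L_\delta-\ell(B_0))^+\le Ck_0+o(M).$$
Combining this with eq. (12),

$$\mathbb E(M\mathcal L_\delta-\jmath_0)^+\le CM\mathcal E\log p+o(M).\tag{16}$$

Since $M\mathcal I_\delta\ge\mathbb E\jmath_0$, this proves the lower bound in eq. (15).

**Upper bound --** Suppose that $a=\mathcal I_\delta-\mathcal L_\delta>0$. Set $b=Ma$ and $k=\lceil2^{12}(k_0+1+b)\rceil$. Couple the models of dimensions $k_0$ and $k$ by $\Xi_0=\Xi O$ and $\theta=O\theta_0$, with $O$ as in Lemma D.1.

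Given $x$, the information density between $Y$ and $\Xi_0$ is
$$\iota=\log\frac{P(Y\mid w)}{P(Y\mid x)}-\jmath_0 .$$
The first term is a sum of $M$ i.i.d. integrable variables of mean $\mathcal I_\delta$. By eq. (16),
$$\mathbb E(\iota-b)^+\le CM\mathcal E\log p+o(M).$$
Lemma D.1, applied given $x$, yields
$$I(Y;\Xi\mid x)\le\frac{Ma}2+CM\mathcal E\log p+o(M).$$

By concavity, $\mathbb E\,\ell(B)\le M\mathcal L_\delta$ and $\mathbb E\,s(B)\le M\mathfrak d$. Also $k/(2T)\le(k_0+Ma)/4+1$. So eq. (13) gives
$$H\le M\mathcal L_\delta+\frac{Ma}4+Cp^5M\mathfrak d+o(M).$$
The chain rule reads $M\mathcal I_\delta=I(Y;\Xi\mid x)+H$. Hence $a\le\frac34a+Cp^5\mathcal E$, which proves eq. (15).

**Removing the side information --** Return to a single copy, and write $w$ as a sum of $N$ i.i.d. Gaussian vectors $w^{(1)},\dots,w^{(N)}$. For $j\ge2$,
$$\mathcal I_{j/N}-\mathcal I_{(j-1)/N}=I\big(w^{(j)};\,Y,w^{(j+1)},\dots,w^{(N)}\big).$$
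By exchangeability, this is nonincreasing in $j$. Thus
$$\mathcal I_{1/N}\le\mathcal I\le\mathcal I_{1/N}+N\,(\mathcal I_{2/N}-\mathcal I_{1/N}).$$
Lemma A.1$(a)$ gives $\mathcal L_{2/N}-\mathcal L_{1/N}\le\mathfrak d$ and $0\le\mathcal L-\mathcal L_{1/N}\le\mathfrak d\log N$. With eq. (15),

$$|\mathcal I-\mathcal L|\le Cp^7\,\mathfrak d\log(2+\mathfrak m/\mathfrak d).\tag{17}$$

### E.3 Upper bound on the MMSE

Let $\mathcal I(r),\mathcal L(r),\mathfrak m(r)$ refer to the map $\sqrt rG$, and let $\mathfrak m^*=\sup_{r\le1}\mathfrak m(r)$. This is finite, since $\mathfrak m(r)\le r\,\mathbb E\|G\|^2$. By the I-MMSE theorem,
$$\mathfrak m(r)\le4\big(\mathcal I(r)-\mathcal I(r/2)\big).$$

For $r\le1$, the effective dimension of $\sqrt rG$ is at most $\mathfrak d$, and $\mathcal L(r)-\mathcal L(r/2)\le\mathfrak d$. The function $t\mapsto t\log(2+\mathfrak m^*/t)$ is increasing. Applying eq. (17) at $r$ and $r/2$ therefore gives
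$$\mathfrak m^*\le Cp^7\,\mathfrak d\log(2+\mathfrak m^*/\mathfrak d).$$
Hence $\mathfrak m\le\mathfrak m^*\le Cp^8\mathfrak d$. This is the upper bound of Theorem 2. Substituting it into eq. (17) proves Theorem 1.

### E.4 Lower bound on the MMSE

Take $\delta=1/N$ and $k=\lceil2M\mathfrak d_\delta\rceil$ in Section E.1. Put $\Omega=\delta J^\top J(I+\delta J^\top J)^{-1}$. Since $\Omega\preceq\delta J^\top J$, we have $s(B)\ge s(\Omega^{1/2}\Xi'/\sqrt k)$.

When $\operatorname{Tr}\Omega\le k$, Lemma A.3 applies to the last matrix, conditionally on $w$. By the law of large numbers,
$$\mathbb E\,s(B)\ge M\mathfrak d_\delta/4-o(M).$$

For $\rho\ge1$, let $H_\rho$ be the value of $H$ for the map $\sqrt\rho\,G$. The MMSE of this map is at most $\rho\mathfrak m$ per copy. The I-MMSE theorem gives $H_\rho-H_1\le\rho M\mathfrak m/2$.

Bound $H_\rho$ from below by eq. (12), and $H_1$ from above by eq. (13). With Lemma A.1$(a)$,
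$$\frac{\rho M\mathfrak m}2\ge\frac{M\mathfrak d_\delta}8\log\rho-Ck\log p-k\log\Big(2+\frac{\rho M\mathfrak m}k\Big)-o(M).$$
If $\mathfrak m\le\mathfrak d_\delta/\rho$, letting $M\to\infty$ gives $\log\rho\le C_0\log p$ for an absolute constant $C_0$. Choosing $\rho=p^{C_0+1}$, we conclude that
$$\mathfrak m>\frac{\mathfrak d_\delta}{\rho}\ge\frac{\mathfrak d}{N\rho}.$$
This finishes the proof of Theorem 2. ∎

## F Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $\mathcal I_n,\mathcal L_n,\mathfrak d_n$ refer to $n$ samples, averaged over the inputs. The increments of $\mathcal I_n$ and $\mathcal L_n$ are $R_n$ and $R_n^{\rm tan}$. Both are nonincreasing by exchangeability, and $\mathfrak d_n$ is nondecreasing. Theorem 1 gives
$$kR_n\le\mathcal I_n-\mathcal I_{n-k}\le kR^{\rm tan}_{n-k}+2p^C\mathfrak d_n,$$
$$kR^{\rm tan}_{n+k}\le\mathcal L_{n+k}-\mathcal L_n\le kR_n+2p^C\mathfrak d_{n+k}.$$

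By the Schur complement formula, $\mathfrak d_n/n=\mathbb E[v_{n-1}/(\Delta+v_{n-1})]$. This is nonincreasing in $n$ and at most $\min\{1,2R_{n-1}^{\rm tan}\}$, which proves the first inequality.

For the second, apply the I-MMSE theorem to the last of $n+1$ observations. It shows that $R_n$ is at least the MMSE for $n+1$ samples divided by $2\Delta(n+1)$. By Theorem 2,
$$\frac{\mathfrak d_{n+k}}{n+k}\le\frac{\mathfrak d_{n+1}}{n+1}\le\min\{1,\ 2p^CR_n\}.\qquad∎$$

*Proof of Theorem 4.* Take $\Delta=1$, and mark the quantities for $G^\circ$ by $\circ$. Lemma A.1$(b)$ gives $\mathfrak d\le4\mathfrak d^\circ+4\tau$ and $\mathfrak d^\circ\le4\mathfrak d+4\tau$.

By the Gaussian Poincaré inequality, $G-G^\circ$ has total variance at most $\tau$. Split the noise into two independent halves, and observe $G^\circ$ and $G-G^\circ$ separately. Data processing gives
$$\mathcal I(r)\le\mathcal I^\circ(2r)+r\tau,$$
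and the same holds with the two maps exchanged.

The I-MMSE theorem then yields
$$\mathfrak m(1)\le4\big(\mathcal I(1)-\mathcal I(\tfrac12)\big)\le4\big(\mathcal I^\circ(2)-\mathcal I^\circ(\tfrac14)\big)+5\tau\le C\,\mathfrak m^\circ(\tfrac14)+5\tau,$$
$$\tfrac14\mathfrak m^\circ(4)\le\mathcal I^\circ(4)-\mathcal I^\circ(2)\le\mathcal I(8)-\mathcal I(1)+5\tau\le4\,\mathfrak m(1)+5\tau .$$
Apply Theorem 2 to $G^\circ/2$ and $2G^\circ$. ∎

## G Proofs of Theorems 5 and 6

*Proof of Theorem 5.* If $G$ is a homogeneous quadratic map, then $A=J/\sqrt\Delta$ is a centered Gaussian matrix. By Brouwer's theorem, there are $0\preceq P,Q\preceq I$ with

$$P=(I+\mathbb E\,AQA^\top)^{-1},\qquad Q=(I+\mathbb E\,A^\top PA)^{-1}.\tag{18}$$

For any such solution, $B=P^{1/2}AQ^{1/2}$ satisfies $\mathbb EBB^\top=I-P$ and $\mathbb EB^\top B=I-Q$. Put
$$\kappa=\mathbb E\|B\|^2=\operatorname{Tr}(I-P)=\operatorname{Tr}(I-Q).$$
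Since $s(A)\ge s(B)$, Lemmas A.3 and A.1$(b)$ give the first two inequalities in

$$\frac\kappa4\le\mathbb E\,s(A)\le\min_{E,U}\big\{\dim E+\dim U+\mathbb E\|\Pi_{E^\perp}A\,\Pi_{U^\perp}\|^2\big\}\le8\kappa .\tag{19}$$

For the third, take the spectral subspaces $E=\{P<1/2\}$ and $U=\{Q<1/2\}$. The three terms are then at most $2\kappa$, $2\kappa$ and $4\kappa$.

In the model of eq. (2), row $\mu$ of $A$ consists of the blocks $2a_j(\Phi_\mu w_j)^\top/\sqrt\Delta$. Eq. (18) becomes eq. (4), with
$$P=(I+4\Gamma_V/\Delta)^{-1},\qquad Q=\bigoplus_j(I+a_j^2\hat Q)^{-1},\qquad\kappa=\operatorname{Tr}[V\hat Q].$$
Theorem 2 concludes the proof. ∎

*Proof of Theorem 6.* **Averaging over the inputs --** Let $A$ have $n$ i.i.d. rows, each a polynomial of degree at most two in a Gaussian vector. Put $K=\mathbb EA^\top A$ and $t=\operatorname{Tr}K(I+K)^{-1}$. We claim that

$$\mathbb E\,s(A)\asymp\min\{n,t\}.\tag{20}$$

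The upper bound follows from concavity and $s(A)\le n$. For the lower bound, apply eq. (6) to $B=A(I+K)^{-1/2}$. We have $\mathbb EX=t$. By hypercontractivity, each row $b$ of $B$ satisfies $\mathbb E\|b\|^4\le81(t/n)^2$. Independence of the rows then gives $\mathbb EX_4\le t+81t^2/n$, which proves the claim.

Given $W$, apply eq. (20) to $J/\sqrt\Delta$. In this case $t=s(\bar A)$, where $\bar A$ is the Jacobian of
$$W\mapsto\sqrt{2n/\Delta}\;\Sigma^{1/2}S\,\Sigma^{1/2}.$$

**Averaging over the teacher --** Let $\kappa$ be the value in eq. (19) for the Gaussian matrix $\bar A$. Then $\mathbb E\,s(\bar A)\le8\kappa$, and Lemma A.3 gives $\mathbb P(s(\bar A)\ge\kappa/500)\ge1/20$. By Theorem 2,
$$\mathrm{MMSE}/\Delta\asymp\min\{n,\kappa\}.$$

Take $\Sigma$ diagonal. The rows of $\bar A$ are indexed by unordered pairs $\{i,i'\}$, and its columns by the entries $(i,j)$ of $W$. The non-zero entries are those in positions $(\{i,i'\},(i,j))$. Such an entry is a multiple of $W_{i'j}$, with variance $\asymp(n/\Delta)\lambda_i\lambda_{i'}a_j^2$.

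Entries in a common row or column are independent, so eq. (18) has a diagonal solution. We may therefore restrict eq. (19) to sets of coordinates. Let $E_i=\{i':\{i,i'\}\in E\}$ and $U_i=\{j:(i,j)\in U\}$. The objective is, up to constants,
$$\sum_i\Big[|E_i|+|U_i|+\frac n\Delta\,\lambda_i\sum_{i'\notin E_i}\lambda_{i'}\sum_{j\notin U_i}a_j^2\Big].$$
Choosing $r=\max\{|E_i|,|U_i|\}$ shows that this is at least the sum in eq. (5). Conversely, let $r_i$ be the minimizers in eq. (5). Selecting the pairs $\{i,i'\}$ with $i'\le r_i$, and the entries $(i,j)$ with $j\le r_i$, attains that sum up to a constant. This proves eq. (5).

**Power laws --** Put $i_0=(n/\Delta)^{1/\beta}$, and consider the sum in eq. (5).

- Each $i\le i_0$ contributes at least $1$. Taking $r=\lceil(i_0/i)^{\beta/(\beta+\beta'-1)}\rceil$ shows that it contributes $O(r)$. The exponent is less than one, so these terms sum to $O(i_0)$.
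- For $i>i_0$, take $r=0$. These terms also sum to $O(i_0)$.

Thus $\mathrm{MMSE}/\Delta=O((n/\Delta)^{1/\beta})$ for all $\Delta$, with a matching lower bound at $\Delta=1$.

Integrating the I-MMSE relation gives $R_n\le\mathcal I_n/n=O(n^{1/\beta-1})$. The matching lower bound follows from the inequality between $R_n$ and the MMSE in Appendix F.

Finally,
$$(\operatorname{Cov}G)_{\mu\nu}=2\Big(\sum_ja_j^2\Big)\operatorname{Tr}[\Phi_\mu\Phi_\nu].$$
By eq. (20), the total error of the best affine estimator is of order
$$\min\Big\{n,\ \sum_{i,i'\le d}\min\{1,\ n(ii')^{-\beta}\}\Big\}\asymp n^{1/\beta}\log n .\qquad∎$$
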